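\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}_T}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

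\title{$k$-Submodular Bandits with Tight Approximation Ratios\\ and Horizon-Free Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online $k$-submodular maximization with full-bandit feedback. For $n$ elements and a matroid of rank $M$, \citet{nie24} obtained $\alpha$-regret $\tO(n^{1/3}k^{1/3}MT^{2/3})$, with $\alpha=1/2$ for monotone and $\alpha=1/3$ for non-monotone rewards. We obtain $\alpha$-regret $\tO(n^2k^2M^4)$, independent of the horizon $T$, with larger ratios. For monotone rewards, $\alpha=\min\{1-1/\mathrm e,\frac{k}{2k-1}\}$, which is optimal for every $k$. For non-monotone rewards, $\alpha=1/2$ if $k=2$ and $\alpha=\min\{\frac{8}{15},\frac{k}{2k-1}\}$ if $k\ge3$, which is optimal for $k=2$ and for every $k\ge8$. These ratios also improve on the best offline ratios known to us, $1/2$ and $0.48$. We give horizon-free bounds for unconstrained problems, individual size constraints and adversarial rewards as well. The main tool is a base-exchange process in which each element acquires its type at its own speed while the solution stays feasible.
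\end{abstract}

\section{INTRODUCTION}

Many repeated decisions consist of choosing some elements and giving each of them one of $k$ types. A platform may seed users with one of $k$ topics, or an operator may install one of $k$ kinds of sensor at selected sites. The outcome typically shows diminishing returns, which $k$-submodular functions model. Often the decision maker sees only a noisy total, such as the number of users reached, and must respect the constraints in every round.

This is a combinatorial multi-armed bandit (CMAB) problem with full-bandit feedback. Since the offline problem is hard, the learner is compared with an $\alpha$ fraction of the optimum. \citet{nie24} gave the first guarantees. They showed that several offline algorithms tolerate errors in the value oracle, and deduced $\alpha$-regret of order $T^{2/3}$ in five settings. They left open whether the rate $T^{2/3}$ can be improved. Under constraints, their ratios are those of the greedy algorithm.

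\medskip\noindent{\bf Our Contributions: }
We remove the dependence on $T$ in all five settings and raise $\alpha$ in three of them. Write $\rho_k=k/(2k-1)$.

\begin{itemize}
\item For monotone rewards under a matroid constraint, we obtain $\alpha$-regret $\tO(n^2k^2M^4)$ with $\alpha=\min\{1-1/\mathrm e,\rho_k\}$ (Corollary~\ref{cor:mon}). The ratio is optimal for every $k$.
\item For non-monotone rewards under a matroid constraint, we obtain the same bound with $\alpha=1/2$ for $k=2$ and $\alpha=\min\{8/15,\rho_k\}$ for $k\ge3$ (Corollary~\ref{cor:non}). The ratio is optimal for $k=2$ and $k\ge8$. So for $k\ge8$, neither the matroid nor the lack of monotonicity lowers the best ratio.
\item Without constraints, we obtain $\alpha$-regret $\tO(n^6k^2)$ (Corollary~\ref{cor:unc}). For monotone rewards under individual size constraints with total budget $B$, we obtain $1/3$-regret $\tO(n^2kB^5)$ (Corollary~\ref{cor:is}).
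\item Each result holds against an oblivious adversary, with a larger polynomial. Each also gives an offline $\alpha$-approximation that queries only feasible solutions.
\end{itemize}

Table~\ref{tab} compares the bounds. For short horizons, a second tuning gives $\tO(n^{1/3}k^{1/3}M^{2/3}T^{2/3})$ under a matroid constraint, at the new ratios. Up to logarithms, the matroid results of \citet{nie24} are therefore improved at every horizon.

\begin{remark}
A horizon-free bound is possible because $\alpha$-regret can be negative. At rank $M$ our method attains a ratio $\alpha+\Omega(1/M)$, and the surplus pays for exploration. This does not conflict with the lower bounds of \citet{tajdini}, whose benchmark is the greedy solution.
\end{remark}

\begin{table}[t]
\caption{Stochastic full-bandit guarantees, with $\rho_k=k/(2k-1)$. The last column hides no factor depending on $T$. Total size constraints are uniform matroids. $*$ For $k\ge3$; the ratio is $1/2$ for $k=2$.}
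\label{tab}
\centering\small
\begin{tabular}{ll|cc|cc}
\toprule
&&\multicolumn{2}{c|}{\citet{nie24}}&\multicolumn{2}{c}{This paper}\\
Objective&Constraint&$\alpha$&$\alpha$-regret&$\alpha$&$\alpha$-regret\\
\midrule
Monotone&Matroid&$1/2$&$\tO((nk)^{1/3}MT^{2/3})$&$\min\{1-1/\mathrm e,\rho_k\}$&$\tO(n^2k^2M^4)$\\
Non-monotone&Matroid&$1/3$&$\tO((nk)^{1/3}MT^{2/3})$&$\min\{8/15,\rho_k\}^*$&$\tO(n^2k^2M^4)$\\
Monotone&None&$\rho_k$&$\tO(nk^{1/3}T^{2/3})$&$\rho_k$&$\tO(n^6k^2)$\\
Non-monotone&None&$1/2$&$\tO(nk^{1/3}T^{2/3})$&$\min\{6/11,\rho_k\}^*$&$\tO(n^6k^2)$\\
Monotone&Individual size&$1/3$&$\tO((nk)^{1/3}BT^{2/3})$&$1/3$&$\tO(n^2kB^5)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent{\bf Related works: }
We describe the closest results and the ideas that we take from them.

\paragraph{$k$-submodular CMAB}
\citet{nie24} use the explore-then-commit framework of \citet{nie23}. With richer feedback, \citet{soma} obtained $\sqrt T$ regret for unconstrained problems. \citet{agg-k} obtained $\sqrt T$ regret for constrained non-monotone problems when the learner may make queries after acting.

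\paragraph{Offline $k$-submodular maximization}
Under a matroid constraint, greedy gives $1/2$ for monotone functions \citep{sakaue}, and we know of no better general ratio for $k\ge2$. The non-monotone ratio rose from $1/3$ \citep{sun} to $\sqrt2-1$ \citep{chen-rg}, then to $0.4456$ for $k=2$ and $0.4541$ for $k\ge3$ \citep{agg-k}, and then to $0.48$ \citep{wang}. The ratio $1/2$ is known for a knapsack \citep{chen-rg,chen-kn}, and \citet{agg-k} reaches it for matroids whose polytope contains a large multiple of the all-ones vector. Without constraints, \citet{iwata} obtained $\rho_k$ for monotone functions, and \citet{chen-hard} proved this optimal. For non-monotone functions, $(\sqrt{17}-3)/2$ is known for $k=3,4$ and $\rho_k$ for $k\ge5$ \citep{oshima,agg-k}. The ratio $1/3$ for individual sizes is due to \citet{ohsaka}.

Like \citet{iwata}, we compare the current solution with an optimum that it gradually overwrites. A decreasing weight on this comparison appears in the knapsack analyses of \citet{chen-rg,chen-kn}. Our conditions (R1) and (R2) are time-dependent counterparts of the block rules of \citet{agg-k}. As there, the reduction to linear optimization follows \citet{pedramfar}.

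\paragraph{Submodular CMAB}
For $k=1$, \citet{ganz} introduced a Poisson process of base exchanges that attains $1-1/\mathrm e$. It underlies $T^{2/3}$ bandit bounds for matroids \citep{wan,agg-p} and the online algorithm of \citet{fu}. Our process builds on theirs. The new feature is a speed that depends nonlinearly on each element's marginal probability, which leaves room to pay for conflicts between types. \citet{nikolaou} obtained $\sqrt T$ regret for $k=1$ under a cardinality constraint. They pay for exploration with a finite-rank surplus, as we do. We create the surplus by partial enumeration \citep{sviridenko}, and we bound variance by reward as in \citet{auer}.

\section{BACKGROUND}

\subsection{$k$-Submodular Functions}

A \emph{solution} is a map $\bs:V\to\{0,1,\dots,k\}$, where $|V|=n$ and $0$ means unassigned. Its support $\supp(\bs)$ is the set of assigned elements. We write $\bs\preceq\bz$ if $\bz$ agrees with $\bs$ on $\supp(\bs)$. The solution $\bs+(e,i)$ gives type $i$ to $e$ if $\bs(e)=0$, and equals $\bs$ otherwise. For any function $f$ on solutions, let
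\[
\Delta_ef(\bs)=\big(f(\bs+(e,i))-f(\bs)\big)_{i\in[k]}\in\mathbb R^k.
\]
Thus $\Delta_ef(\bs)=0$ when $e$ is assigned. We write $|v|$ for the sum of the coordinates of a vector $v$, and $\one_j$ for the $j$th unit vector, with $\one_0=0$.

By \citet{ward}, $f$ is $k$-submodular exactly when it has the following two properties.
\begin{itemize}
\item \textbf{Orthant submodularity:} $\Delta_ef(\bs)\ge\Delta_ef(\bz)$ coordinatewise if $\bs\preceq\bz$ and $\bz(e)=0$.
\item \textbf{Pairwise monotonicity:} any two distinct coordinates of $\Delta_ef(\bs)$ have a nonnegative sum.
\end{itemize}
The function is \emph{monotone} if $\Delta_ef\ge0$ always. ``Non-monotone'' means that this is not assumed, and then $k\ge2$. Define
\[
\cC=\mathbb R^k_+\quad\text{(monotone case)},\qquad
\cC=\{c\in\mathbb R_+^k:2\max_ic_i\le|c|\}\quad\text{(non-monotone case)}.
\]
In both cases
\begin{equation}\label{eq:cone}
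\ip{c}{\Delta_ef(\bs)}\ge0\qquad\text{for all }c\in\cC .
\end{equation}
Indeed, if coordinate $i$ of $\Delta_ef(\bs)$ is $-m<0$, then the others are at least $m$, so the inner product is at least $m(|c|-2c_i)$.

\paragraph{Constraints}
Under a \emph{matroid constraint}, $\supp(\bs)$ must be independent in a matroid of rank $M$, given by an independence oracle. We delete all loops. Under \emph{individual size constraints}, at most $B_i$ elements may have type $i$, and $B=\sum_iB_i$. We assume $n,M,B\ge2$ for the input problem. We use the theorem of \citet{brualdi}: for any bases $A,Z$ there is a bijection $\pi_{A,Z}:Z\setminus A\to A\setminus Z$ such that every $A-\pi_{A,Z}(e)+e$ is a base.

\subsection{Problem Statement}

Nonnegative $k$-submodular functions $f_1,f_2,\dots$ are fixed in advance. In round $t$ the learner plays a feasible $\ba_t$ and observes only a reward $r_t\in[0,1]$. Given the past and the learner's random choices, $r_t$ has mean $f_t(\ba_t)$. The setting is \emph{stochastic} if all $f_t$ equal one function $f$, as in \citet{nie24}, and \emph{adversarial} in general. The $\alpha$-regret is
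\[
\alpha\,\OPT-\E\sum_{t=1}^Tr_t,\qquad \OPT=\max_{\bo\text{ feasible}}\sum_{t=1}^Tf_t(\bo).
\]
Some maximizer is $\preceq$-maximal among feasible solutions. This follows from monotonicity or, when only the support is constrained, from pairwise monotonicity.

\subsection{Offline-to-Online Framework}

We ask the offline procedure for a linear bound on its error, with coefficients that can be estimated by playing feasible solutions.

\begin{definition}[Feasible linearization]\label{def:lin}
An \emph{$(a,d,R,\Gamma)$-linearization}, where $a\in[0,1]$ and $d,R,\Gamma\ge1$, consists of the following objects, none of which depends on $f$.
\begin{itemize}
\item A polytope $P\subseteq[0,1]^{d'}$, with $d'\le d$ and $|x|\le R$ on $P$, and a point $x^{\rm init}\in P$ whose coordinates are all at least $1/d$.
\item A point $\chi^{\bo}\in P\cap\{0,1\}^{d'}$ for every maximal feasible $\bo$.
\item For every $x\in P$ with positive coordinates, a random feasible solution $S(x)$ and random \emph{probes} $(Y_j,\omega_j)$, $j\in[d']$, with $Y_j$ feasible and $\omega_j\in[-\Gamma,\Gamma]$.
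\end{itemize}
For all such $x,\bo$ and every $f$ in the class considered, we require
\begin{equation}\label{eq:lin}
\E f(S(x))\ge af(\bo)+(1-a)f(\zero)-\ip{g}{\chi^{\bo}-x},\qquad\text{where } g_j=\E[\omega_jf(Y_j)].
\end{equation}
\end{definition}

To exploit the term $(1-a)f(\zero)$, we fix one pair of the solution in advance. A \emph{seed} is a feasible solution $b=(e,i)$ with one assigned element. Its \emph{residual problem} has objective $\bs\mapsto f(b+\bs)$ on $V-e$, with $e$ contracted in the matroid or with $B_i$ reduced by one. It is a problem of the same kind.

Algorithm~\ref{alg:learn} uses a set $\mathcal S$ that is either $\{\zero\}$ or the set of all seeds, so $N=|\mathcal S|\le nk$. Let $\KL(x\|y)=\sum_j(x_j\ln(x_j/y_j)-x_j+y_j)$. A \emph{mirror step} from $x$ along $\hat g$ moves to the point of the polytope that minimizes $\KL(\cdot\|\tilde x)$, where $\tilde x_j=x_j\exp(\eta\hat g_j)$. It keeps all coordinates positive.

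\begin{algorithm}[t]
\caption{Bandit learning from a feasible linearization}\label{alg:learn}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\eps$, $\eta$, and a linearization of the residual problem of each $b\in\mathcal S$.
\STATE Let $w$ be uniform on $\mathcal S$. For each $b$, let $x^b$ be the initial point of its polytope.
\FOR{$t=1,2,\dots$}
\STATE Take one of the next three steps, with probabilities $1-2\eps$, $\eps$ and $\eps$.
\STATE \emph{Exploit.} Draw $b\sim w$ and play $b+S(x^b)$.
\STATE \emph{Evaluate.} Draw $b$ uniformly and play $b+S(x^b)$. Update $w$ by a mirror step in the simplex along $\hat h=(Nr_t/\eps)\one_b$.
\STATE \emph{Probe.} Draw $b$ uniformly, then $j$ with probability $q_j=\frac12(x_j^b/|x^b|+1/d')$. Draw $(Y_j,\omega_j)$ at $x^b$ and play $b+Y_j$. Update $x^b$ by a mirror step along $\hat g^b=\frac{N\omega_jr_t}{\eps q_j}\one_j$.
\ENDFOR
\end{algorithmic}
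\end{algorithm}

\begin{theorem}\label{thm:conv}
Suppose that feasible solutions assign at most $R$ elements, and that the residual problem of each $b\in\mathcal S$ has an $(a,d,R,\Gamma)$-linearization. Let $a^*=a$ if $\mathcal S=\{\zero\}$, and $a^*=a+(1-a)/R$ otherwise. For $\eps\in(0,1/12]$, put $\eta=\eps/\Lambda$, where $\Lambda=4dR\Gamma^2N/\eps$ in the stochastic setting and $\Lambda=4dR\Gamma^2(N/\eps)^2$ in the adversarial setting. Then for every $T$, Algorithm~\ref{alg:learn} satisfies
\[
\E\sum_{t=1}^Tr_t\ge(a^*-3\eps)\OPT-\frac{\Lambda}{\eps}\big(R+R\ln d+\ln N\big).
\]
\end{theorem}

\begin{corollary}\label{cor:conv}
Let $\alpha\in[1/3,2/3]$, and let feasible solutions assign at most $R$ elements. Suppose that, for every $\eps\in(0,1/12]$, the problem and its residual problems have $(\alpha-\eps,d,R,8\ln(1/\eps))$-linearizations. Put $L=\ln(2nkdR)$.
\begin{enumerate}
\item[(a)] Without knowing $T$, one can achieve $\alpha$-regret $\mathcal O(nkdR^4L^3)$ in the stochastic setting and $\mathcal O(n^2k^2dR^5L^3)$ in the adversarial setting.
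\item[(b)] Knowing $T$, one can achieve stochastic $\alpha$-regret $\tO(d^{1/3}R^{2/3}T^{2/3})$.
\item[(c)] There is a randomized offline $\alpha$-approximation that makes $\mathrm{poly}(n,k,d,R)$ value queries, all at feasible solutions.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:conv}. The following sections construct the linearizations.

\section{Monotone Functions with Matroid Constraints}\label{sec:mon}

The algorithm and Proposition~\ref{prop:lin} below are valid for either cone $\cC$. Monotonicity is first used in Proposition~\ref{prop:mon}.

\subsection{Algorithm}

Let $P$ be the set of $x\in\mathbb R_+^{V\times[k]}$ for which $(p_e)_{e\in V}$, with $p_e=|x_e|$, lies in the matroid polytope. Let $\chi^{\bo}_e=\one_{\bo(e)}$, and let $x^{\rm init}$ have all coordinates $1/(nk)$. One may think of $x$ as the learner's current guess of the optimum.

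Fix $\alpha\in[1/3,2/3]$. We grow a random solution over a time interval $\sigma\in[\eps,\alpha]$, and we always write
\[
\beta=\alpha-\sigma .
\]
A prime denotes $d/d\sigma$. A \emph{clock} is a continuously differentiable function $K$ on $[0,\alpha]$ with $K(0)=0$, $K'\ge1$ and $K(\alpha)\le1$. We put $\kappa=K'/K$.

\begin{definition}[Rate rule]\label{def:rule}
An \emph{$\alpha$-rule} consists of a clock and, for every $\xi\in\mathbb R_+^k$ with $p=|\xi|\in(0,1]$, vectors $v,\lambda^0,\dots,\lambda^k\in\mathbb R^k_+$ that are continuous in $\sigma\in(0,\alpha]$. With $\xi_0=1-p$, they must satisfy
\begin{align}
&\lambda^j+v-|v|\one_j\in\cC\quad\text{and}\quad|\lambda^j|\le2|v|\qquad(0\le j\le k),\tag{R1}\\
&(1-\beta)v=\xi+\beta\textstyle\sum_{j=0}^k\xi_j\lambda^j,\tag{R2}\\
&|v|\le\frac{pK'}{1-p+pK}.\tag{R3}
\end{align}
\end{definition}

The vector $v$ lists the rates at which an unassigned element acquires each type. By (R1), $\lambda^j$ bounds the resulting damage to an optimum that gives the element type $j$. Condition (R2) balances gain and loss when $j$ is drawn from the guess. Condition (R3) is a speed limit that keeps the process feasible. We write $v_e,\lambda_e^j$ for the vectors at $\xi=x_e$.

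Add $M$ free dummy elements and truncate the matroid to rank $M$. Write $(p_e)_{e\in V}$ as a convex combination of independent sets, and pad each set to a base with dummies. This gives a random base $Z$ with $\Pr[e\in Z]=p_e$ for $e\in V$. For a dummy $e$, define $p_e$ by this equation and put $v_e=0$. Algorithm~\ref{alg:ex} maintains a base $A$ and type probabilities $\tau_e\in\mathbb R^k$, which vanish outside $A$ and on dummies.

\begin{algorithm}[t]
\caption{Base exchange with individual speeds}\label{alg:ex}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a positive $x\in P$, an $\alpha$-rule, and $\eps$.
\STATE At time $\sigma=\eps$, let $A$ be any base and let $\tau=0$.
\STATE Between events, each $e\in A$ evolves by $\tau_e'=\kappa(1-p_e)\tau_e+(1-|\tau_e|)v_e$.
\FOR{each event of a Poisson process of rate $M\kappa$ on $[\eps,\alpha]$}
\STATE Draw a fresh copy of $Z$ and a uniform $e\in Z$.
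\STATE If $e\notin A$, let $e'=\pi_{A,Z}(e)$ and set $A\gets A-e'+e$, \ $\tau_{e'}\gets0$, \ $\tau_e\gets v_e/(\kappa p_e)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:valid}
At all times, $\tau_e\ge0$ and $|\tau_e|\le1$.
\end{lemma}
\begin{proof}
Drop the index $e$ and let $\theta=K/(1-p+pK)\le1$. Condition (R3) reads $|v|\le\kappa p\theta$. Hence $|\tau|\le\theta$ at the start and whenever $e$ enters $A$. Moreover,
\[
\theta'=\kappa\theta(1-p\theta)=\kappa(1-p)\theta+(1-\theta)\kappa p\theta\ge\kappa(1-p)\theta+(1-\theta)|v|.
\]
While $e\in A$, we therefore have $(\theta-|\tau|)'\ge(\kappa(1-p)-|v|)(\theta-|\tau|)$, so $|\tau|\le\theta$ persists. Each coordinate of $\tau$ then solves a linear equation with nonnegative initial value and forcing term, so it is nonnegative.
\end{proof}

Given the state at time $\sigma$, let $\bs_\sigma$ give type $i$ to $e$ with probability $\tau_{e,i}$, independently over $e$. The output is $S(x)=\bs_\alpha$.

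For $e\in V$ we also define a solution $\bs_\sigma^e$ that has room for $e$. If $e\in A$, it is $\bs_\sigma$. Otherwise, draw a fresh $Z$ conditioned on $e\in Z$, and unassign $\pi_{A,Z}(e)$ in $\bs_\sigma$. Then $\bs^e_\sigma\preceq\bs_\sigma$, and the two agree at $e$. Each of $\bs_\sigma$, $\bs^e_\sigma$ and $\bs^e_\sigma+(e,i)$ is supported in a base, so it is feasible.

\subsection{Linearization}

The first term of the drift cancels the removals in expectation. The process therefore behaves as if it only added elements.

\begin{lemma}\label{lem:der}
For every real function $H$ on solutions, $\E H(\bs_\sigma)$ is absolutely continuous in $\sigma$, and almost everywhere
\[
\frac{d}{d\sigma}\E H(\bs_\sigma)=\sum_{e\in V}\ip{v_e}{\E\,\Delta_eH(\bs^e_\sigma)}.
\]
\end{lemma}
\begin{proof}
Let $\bar H(\tau)$ be the expectation of $H(\bs_\sigma)$ given the state. It is a polynomial that is affine in each block $\tau_e$. Let $\nabla_e$ be the gradient in that block, and let $\tau^{-e'}$ be $\tau$ with block $e'$ set to zero. An exchange of $e'$ for $e$ changes $\bar H$ by
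\[
\frac{\ip{v_e}{\nabla_e\bar H(\tau^{-e'})}}{\kappa p_e}-\ip{\tau_{e'}}{\nabla_{e'}\bar H(\tau)}.
\]
Each $e\notin A$ enters at rate $\kappa p_e$. Since $\pi_{A,Z}$ is a bijection onto $A\setminus Z$, each $e'\in A$ leaves at rate $\kappa(1-p_{e'})$. Thus the removal terms cancel the first term of the drift, and the generator of the process maps $\bar H$ to
\[
\sum_{e\in V\setminus A}\ip{v_e}{\E_Z[\nabla_e\bar H(\tau^{-\pi_{A,Z}(e)})\mid e\in Z]}
+\sum_{e\in V\cap A}\ip{v_e}{(1-|\tau_e|)\nabla_e\bar H(\tau)}.
\]
In both sums, the vector paired with $v_e$ is the expectation of $\Delta_eH(\bs_\sigma^e)$ given the state. The rates and the state are bounded on $[\eps,\alpha]$, so Dynkin's formula gives the claim.
\end{proof}

\begin{proposition}\label{prop:lin}
Given an $\alpha$-rule and $\eps\in(0,1/12]$, Algorithm~\ref{alg:ex} yields an $(\alpha-\eps,nk,M,8\ln(1/\eps))$-linearization.
\end{proposition}
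\begin{proof}
Fix $f$ and a feasible $\bo$. Let $\bo\triangleleft\bs$ agree with $\bs$ on $\supp(\bs)$ and with $\bo$ elsewhere. This solution is used only in the analysis and need not be feasible. Define
\[
H(\bs)=f(\bo\triangleleft\bs),\qquad y_e=\E\,\Delta_ef(\bs_\sigma^e),\qquad
\Psi(\sigma)=\beta\,\E H(\bs_\sigma)+(1-\beta)\,\E f(\bs_\sigma).
\]
Then $\Psi(\eps)=(\alpha-\eps)f(\bo)+(1-\alpha+\eps)f(\zero)$ and $\Psi(\alpha)=\E f(S(x))$.

\textbf{The gap.} Two applications of orthant submodularity give
\begin{equation}\label{eq:gap}
\E[H(\bs_\sigma)-f(\bs_\sigma)]\le\sum_e\ip{\one_{\bo(e)}}{\E\,\Delta_ef(\bs_\sigma)}\le\sum_e\ip{\one_{\bo(e)}}{y_e}.
\end{equation}

\textbf{The damage.} Let $\bs(e)=0$ and $j=\bo(e)$. Let $\bz$ be $\bo\triangleleft\bs$ with $e$ unassigned, so $\bs\preceq\bz$. Then
\begin{equation}\label{eq:dam}
\ip{v_e}{\Delta_eH(\bs)}=\ip{v_e-|v_e|\one_j}{\Delta_ef(\bz)}
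\ge-\ip{\lambda_e^j}{\Delta_ef(\bz)}\ge-\ip{\lambda^j_e}{\Delta_ef(\bs)}.
\end{equation}
The first inequality uses (R1) and \eqref{eq:cone}. The second uses $\lambda^j_e\ge0$ and orthant submodularity. If $\bs(e)\ne0$, both ends of \eqref{eq:dam} are zero.

\textbf{The balance.} Put $c_e^j=\one_j+\beta\lambda^j_e$. Condition (R2) says that $(1-\beta)v_e=c_e^0+\sum_{j=1}^kx_{e,j}(c_e^j-c^0_e)$. Apply Lemma~\ref{lem:der} to $H$ and to $f$, and use \eqref{eq:gap} and \eqref{eq:dam}:
\[
\Psi'\ge\sum_e\ip{(1-\beta)v_e-c_e^{\bo(e)}}{y_e}
=\sum_e\sum_{j=1}^k(x_{e,j}-\chi^{\bo}_{e,j})\ip{c_e^j-c_e^0}{y_e}.
\]
Integration gives \eqref{eq:lin} with $g_{e,j}=\int_\eps^\alpha\ip{c_e^j-c_e^0}{y_e}\,d\sigma$, which does not depend on $\bo$.

\textbf{The probes.} Let $I=\int_\eps^\alpha\kappa\,d\sigma=\ln(K(\alpha)/K(\eps))\le\ln(1/\eps)$. For the coordinate $(e,j)$, draw $\sigma$ with density $\kappa/I$ and put $c=c_e^j-c_e^0$. If $c=0$, return $(\zero,0)$. Otherwise draw a type $i$ with probability proportional to the absolute value of $c_i$, and put $\omega=2I\operatorname{sgn}(c_i)\|c\|_1/\kappa$. Run the process to time $\sigma$. Return $(\bs_\sigma^e+(e,i),\omega)$ or $(\bs_\sigma^e,-\omega)$, each with probability $1/2$.

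This probe has $\E[\omega_{e,j}f(Y_{e,j})]=g_{e,j}$. Since $\kappa\ge1$, $|v_e|\le\kappa$ and $\beta\le2/3$, we have $\|c\|_1\le1+4\beta|v_e|\le4\kappa$. So the weight is at most $8\ln(1/\eps)$ in absolute value.
\end{proof}

It remains to find a rule. Put $\ell_0=1/K'$ and $\ell_1=K/K'$. All our rules have $|v|=Q/(1-\beta Q)$ for some $Q>0$. Condition (R3) then follows from
\begin{equation}\label{eq:Q}
\frac pQ-\beta p\ \ge\ (1-p)\ell_0+p\,\ell_1 ,
\end{equation}
which also ensures $\beta Q<1$.

\begin{lemma}\label{lem:pad}
Let $\phi_i=\xi_i/(1-\beta+\beta\xi_i)$ for $i\in[k]$, and let $\phi_0=0$. Let $\nu\in\mathbb R^k_+$ be continuous in $\sigma$, with $|\nu|\le|\phi|$ and
\begin{equation}\label{eq:pad}
\phi-\phi_j\one_j+\nu\in\cC\qquad(0\le j\le k).
\end{equation}
If $Q=|\phi|+\beta|\nu|$ satisfies \eqref{eq:Q}, then (R1)--(R3) hold for
\[
W=\frac1{1-\beta Q},\qquad v=W(\phi+\beta\nu),\qquad\lambda^j=(|v|-W\phi_j)\one_j+(1-\beta)W\nu .
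\]
\end{lemma}
\begin{proof}
We have $|v|=WQ\ge W|\phi|$. This gives (R3), $\lambda^j\ge0$ and $|\lambda^j|\le2|v|$. Next, $\lambda^j+v-|v|\one_j=W(\phi-\phi_j\one_j+\nu)$, which gives (R1). Finally, $1+\beta|v|=W$ and $\xi_i(1-\beta\phi_i)=(1-\beta)\phi_i$. So coordinate $i$ of the right side of (R2) is $W\xi_i(1-\beta\phi_i)+\beta(1-\beta)W\nu_i=(1-\beta)v_i$.
\end{proof}

The next lemma reduces \eqref{eq:Q} to the endpoints $p=0$ and $p=1$. Write $\xi=p\zeta$ with $|\zeta|=1$. If $Q=\sum_i\gamma_i\phi_i$ for positive weights $\gamma_i$, then the left side of \eqref{eq:Q} is
\[
G_\gamma(p)=\Big(\sum_{i=1}^k\frac{\gamma_i\zeta_i}{1-\beta+\beta p\zeta_i}\Big)^{-1}-\beta p .
\]

\begin{lemma}\label{lem:end}
\begin{enumerate}
\item[(i)] For fixed $\beta,\gamma,\zeta$, the function $G_\gamma$ is concave on $[0,1]$.
\item[(ii)] If all $\gamma_i=1$ and $\alpha\le\rho_k$, then $G_\gamma(0)=1-\beta$ and $G_\gamma(1)\ge1-\beta/\alpha$.
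\item[(iii)] If $\ell_0$ is a smooth, convex, nonincreasing function of $\beta$, then $\ell_1\le1-\beta/\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A weighted harmonic mean of positive affine functions is concave.

(ii) The map $z\mapsto z/(1-\beta+\beta z)$ is concave, so at $p=1$ the sum is at most $1/(1-\beta+\beta/k)$. Hence $G_\gamma(1)\ge1-\beta/\rho_k$. The value at $p=0$ is immediate.

(iii) We have $d\ell_1/d\beta=-1+K\,d\ell_0/d\beta$. Both $K$ and $-d\ell_0/d\beta$ are nonnegative and nonincreasing in $\beta$, so $\ell_1$ is convex in $\beta$. It is at most $1$ at $\beta=0$ and vanishes at $\beta=\alpha$.
\end{proof}

\begin{proposition}\label{prop:mon}
In the monotone case there is an $\alpha$-rule for $\alpha=\min\{1-1/\mathrm e,\rho_k\}$.
\end{proposition}
\begin{proof}
Let $K=\ln\frac{1-\beta}{1-\alpha}$, so $\ell_0=1-\beta$. This is a clock because $K(\alpha)=-\ln(1-\alpha)\le1$. Use Lemma~\ref{lem:pad} with $\nu=0$. Condition \eqref{eq:pad} holds since $\cC=\mathbb R^k_+$, and Lemma~\ref{lem:end} gives \eqref{eq:Q}.
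\end{proof}

\subsection{Regret Bound}

Propositions~\ref{prop:lin} and~\ref{prop:mon} let us apply Corollary~\ref{cor:conv} with $d=nk$ and $R=M$.

\begin{corollary}\label{cor:mon}
For monotone $k$-submodular rewards under a matroid constraint, let $\alpha=\min\{1-1/\mathrm e,\frac k{2k-1}\}$. Uniformly in $T$, Algorithm~\ref{alg:learn} achieves $\alpha$-regret $\mathcal O(n^2k^2M^4\log^3(nk))$ in the stochastic setting and $\mathcal O(n^3k^3M^5\log^3(nk))$ in the adversarial setting. Tuned to $T$, it achieves $\tO(n^{1/3}k^{1/3}M^{2/3}T^{2/3})$ in the stochastic setting. The offline problem has a randomized $\alpha$-approximation with polynomially many queries.
\end{corollary}

\begin{remark}[Optimality]\label{rem:opt}
Suppose that a learner has stochastic $\alpha'$-regret at most $\mathrm{poly}(n)\,T^{1-c}$ for some $c>0$. The simulation that proves Corollary~\ref{cor:conv}(c) turns it into an $(\alpha'-o(1))$-approximation with polynomially many value queries. For fixed $k\ge2$, any constant ratio above $\rho_k$ needs exponentially many queries, even for monotone functions without constraints \citep[Theorem~1.1]{chen-hard}. Polynomially many queries also cannot give a constant above $1-1/\mathrm e$ for a monotone submodular function under a cardinality constraint \citep{nw,vondrak}. Such a function of $\supp(\bs)$ is monotone $k$-submodular. Hence $\alpha'\le\min\{1-1/\mathrm e,\rho_k\}$.
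\end{remark}

\begin{remark}[Computation]
A round needs one decomposition in the matroid polytope, at most $M\ln(1/\eps)$ exchanges in expectation, the integration of explicit scalar linear equations, and one convex projection. Each exchange is found by bipartite matching. As usual, we treat the numerical steps as exact. A round then takes expected polynomial time.
\end{remark}

\section{Non-Monotone Functions with Matroid Constraints}\label{sec:non}

Algorithm~\ref{alg:ex} is unchanged, but the cone $\cC$ is now smaller, so (R1) is harder to meet when one type dominates the guess. For $k\ge3$ we use $\nu$ to give extra rate to the least likely types. For $k=2$ we solve (R2) directly. In both cases a faster clock absorbs the extra rate.

\begin{proposition}\label{prop:non}
In the non-monotone case there is an $\alpha$-rule for $\alpha=1/2$ if $k=2$, and for $\alpha=\min\{8/15,\rho_k\}$ if $k\ge3$.
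\end{proposition}

Appendix~\ref{app:non} gives the rules and verifies them. Proposition~\ref{prop:lin} and Corollary~\ref{cor:conv} then give the following.

\begin{corollary}\label{cor:non}
For non-monotone $k$-submodular rewards under a matroid constraint, all conclusions of Corollary~\ref{cor:mon} hold with $\alpha=1/2$ if $k=2$, and with $\alpha=\min\{\frac8{15},\frac k{2k-1}\}$ if $k\ge3$.
\end{corollary}

For $k\ge8$ the ratio is $\rho_k$, which is optimal by Remark~\ref{rem:opt}. For $k=2$, any constant above $1/2$ needs exponentially many queries even without constraints \citep{fmv,ward}, so the ratio is again optimal.

\section{Functions without Constraints}

Without constraints the matroid is free, and every maximal solution assigns all elements. We may therefore restrict $P$ to the face where every $p_e=1$, with all coordinates of $x^{\rm init}$ equal to $1/k$. The proof of Proposition~\ref{prop:lin} then uses the rule only at $p=1$.

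\begin{proposition}\label{prop:unc}
Let $k\ge2$. In the monotone case let $\alpha=\rho_k$. In the non-monotone case let $\alpha=1/2$ if $k=2$, and $\alpha=\min\{6/11,\rho_k\}$ if $k\ge3$. With the clock $K=\sigma$, the requirements of Definition~\ref{def:rule} can be met for every $\xi$ with $|\xi|=1$.
\end{proposition}

We prove this in Appendix~\ref{app:unc}. Corollary~\ref{cor:conv} now applies with $d=nk$ and $R=n$.

\begin{corollary}\label{cor:unc}
For unconstrained rewards and $\alpha$ as in Proposition~\ref{prop:unc}, Algorithm~\ref{alg:learn} achieves $\alpha$-regret $\tO(n^6k^2)$ in the stochastic setting and $\tO(n^8k^3)$ in the adversarial setting, uniformly in $T$.
\end{corollary}

\section{Monotone Functions with Individual Size Constraints}

Create $B_i$ slots of type $i$. Every matching between elements and slots represents a feasible solution, and every feasible $\bo$ is represented by some matching $\mu^{\bo}$. Let $P$ be the bipartite matching polytope, let $\chi^{\bo}$ be the indicator vector of $\mu^{\bo}$, and let $x^{\rm init}$ have all coordinates $1/(nB)$.

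Start with the empty matching at time $\eps$. Each edge $j$ arrives at Poisson rate $x_j/(3\sigma)$. It is accepted if it is \emph{available}, meaning that both its ends are unmatched. The output $S(x)$ is the matching at time $1/3$.

\begin{proposition}\label{prop:is}
For monotone functions and $\eps\in(0,1/12]$, this process yields a $(\frac13-\eps,nB,B,8\ln(1/\eps))$-linearization.
\end{proposition}

We prove this in Appendix~\ref{app:is}. Corollary~\ref{cor:conv} gives the regret bound.

\begin{corollary}\label{cor:is}
For monotone rewards under individual size constraints, Algorithm~\ref{alg:learn} achieves $1/3$-regret $\tO(n^2kB^5)$ in the stochastic setting and $\tO(n^3k^2B^6)$ in the adversarial setting, uniformly in $T$.
\end{corollary}

\section{Conclusion}

In all five settings of \citet{nie24}, the $\alpha$-regret can be bounded independently of the horizon. Under a matroid constraint this holds at the optimal ratio for monotone rewards, and for non-monotone rewards when $k=2$ or $k\ge8$.

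Some gaps remain. For non-monotone rewards and $3\le k\le7$, the optimal matroid ratio lies between $8/15$ and $\rho_k$. For unconstrained non-monotone rewards and $k\in\{3,4,5\}$, our ratio $6/11$ exceeds the previous bandit ratio $1/2$ but falls short of the offline ratios of \citet{oshima} and \citet{agg-k}. For individual size constraints we improve the dependence on $T$ but not the ratio. We have not optimized the polynomials in the regret bounds.

\appendix
\section{Missing Proofs}

\subsection{Proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:conv}}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We first recall the standard bound for mirror steps. Let $\chi$ lie in the polytope, and suppose $\eta\|\hat g_t\|_\infty\le1$. The Pythagorean inequality for $\KL$ gives
\[
\KL(\chi\|x_{t+1})\le\KL(\chi\|x_t)-\eta\ip{\hat g_t}{\chi}+\sum_jx_{t,j}\big(\exp(\eta\hat g_{t,j})-1\big).
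\]
Since $\exp(u)-1\le u+u^2$ for $u\le1$, summing over $t$ gives
\begin{equation}\label{eq:md}
\sum_t\ip{\hat g_t}{\chi-x_t}\le\frac{\KL(\chi\|x_1)}\eta+\eta\sum_{t,j}x_{t,j}\hat g_{t,j}^2 .
\end{equation}
In Algorithm~\ref{alg:learn}, estimates that a round does not set are taken to be zero. We have $q_j\ge1/(2d)$ and $q_j\ge x^b_j/(2R)$. Hence $\eta\|\hat g^b_t\|_\infty\le2\eta dN\Gamma/\eps\le1$ and $\eta\|\hat h_t\|_\infty\le1$. So \eqref{eq:md} applies to every $x^b$ and to $w$.

\textbf{A good seed.} Let $F=\sum_{t\le T}f_t$, and let $\bo$ be a maximal feasible maximizer of $F$, with $m\le R$ assigned elements. If $\mathcal S=\{\zero\}$, let $b^*=\zero$. Otherwise, orthant submodularity gives $F(\bo)-F(\zero)\le\sum_b(F(b)-F(\zero))$, where $b$ ranges over the $m$ seeds $b\preceq\bo$. Since $F(\zero)\ge0$, one of these seeds satisfies
\begin{equation}\label{eq:seed}
F(b^*)\ge F(\bo)/R .
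\end{equation}
In both cases $aF(\bo)+(1-a)F(b^*)\ge a^*\OPT$. The rest of $\bo$ is maximal in the residual problem of $b^*$. Let $\chi$ be its point in the polytope, and write $x_t,\hat g_t$ for $x_t^{b^*},\hat g_t^{b^*}$. Note that $\KL(\chi\|x_1)\le R+R\ln d$.

\textbf{Linear regret.} Let $h_{t,b}$ be the expectation of $f_t(b+S(x_t^b))$ given the past. Given the past, $\hat h_t$ has mean $h_t$, and the mean of $\hat g_t$ is the vector $g$ of \eqref{eq:lin} for $f_t(b^*+\cdot)$ at $x_t$. Sum \eqref{eq:lin} over $t$. Then apply \eqref{eq:md} to $x_t$ with comparator $\chi$, and to $w_t$ with comparator $\one_{b^*}$. This gives
\begin{equation}\label{eq:total}
\E\sum_t\ip{w_t}{h_t}\ge a^*\OPT-\frac{R+R\ln d+\ln N}{\eta}-\eta\,\E\sum_t\Sigma_t ,
\end{equation}
where $\Sigma_t=\sum_jx_{t,j}\hat g_{t,j}^2+\sum_bw_{t,b}\hat h_{t,b}^2$.

\textbf{Second moments.} In the stochastic setting, every play is feasible, so the conditional mean of $r_t^2$ is at most $f(\ba_t)\le f(\bo)$. Therefore
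\[
\E\Sigma_t\le\E\Big[\frac{N\Gamma^2}{\eps}\sum_j\frac{x_{t,j}}{q_j}+\frac N\eps\Big]f(\bo)\le\frac{N(2dR\Gamma^2+1)}{\eps}f(\bo)\le\Lambda f(\bo).
\]
In the adversarial setting, at most one term of $\Sigma_t$ is nonzero, and $x_{t,j}/q_j^2\le4dR$. So $\Sigma_t\le\Lambda r_t$. We may assume $\E\sum_tr_t\le\OPT$, since otherwise the theorem holds.

In both settings, then, $\eta\,\E\sum_t\Sigma_t\le\eps\OPT$. Rewards are nonnegative, so $\E\sum_tr_t\ge(1-2\eps)\E\sum_t\ip{w_t}{h_t}$. The theorem follows from \eqref{eq:total} and $(1-2\eps)(a^*-\eps)\ge a^*-3\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
(a) Use all seeds. Since $a=\alpha-\eps\le2/3$, we have $a^*-3\eps\ge\alpha+\frac1{3R}-4\eps$. Take $\eps=1/(12R)$ in Theorem~\ref{thm:conv}.

(b) With $\mathcal S=\{\zero\}$, the regret is at most $4\eps T+\tO(dR^2/\eps^2)$. Take $\eps=(dR^2/T)^{1/3}$. If this exceeds $1/12$, the trivial bound $T$ suffices.

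(c) By \eqref{eq:seed}, $\max_bf(b)\le f(\bo)\le R\max_bf(b)$, where $b$ ranges over all seeds. If the maximum is zero, any feasible solution is optimal. Otherwise divide $f$ by $R\max_bf(b)$, so that $1/R\le f(\bo)\le1$. Run Algorithm~\ref{alg:learn} with $r_t=f(\ba_t)$, all seeds and $\eps=1/(24R)$. The best solution played has expected value at least $(\alpha+\frac1{6R})f(\bo)-C/T$, where $C=\mathrm{poly}(n,k,d,R)$. Take $T=\lceil6R^2C\rceil$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:non}}\label{app:non}

\begin{proof}
Let
\[
K=2\ln\frac{1-\beta}{1-\alpha}-\sigma,\qquad\text{so that}\qquad K'=\frac{1+\beta}{1-\beta},\qquad\ell_0=\frac{1-\beta}{1+\beta}.
\]
This is a clock, since $K(\alpha)\le2\ln\frac{15}7-\frac8{15}<0.992$. Lemma~\ref{lem:end}(iii) gives $\ell_1\le1-\beta/\alpha$. Rename the types so that $\xi_1\ge\dots\ge\xi_k$.

\paragraph{Case 1: $k=2$.} Let $\delta=\xi_1-\xi_2\in[0,p]$, and define
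\begin{gather*}
Q=\frac{p+\beta\delta(1-p-\delta)}{1-\beta},\qquad W=\frac1{1-\beta Q},\qquad v=\frac W2(Q+\delta,\ Q-\delta),\\
\lambda^0=(0,v_1-v_2),\qquad\lambda^1=(2v_2,0),\qquad\lambda^2=(0,2v_1).
\end{gather*}
We have $(1-\beta)(Q-\delta)=p-\delta+\beta\delta(2-p-\delta)\ge p-\delta$, so $Q\ge p\ge\delta$. Next,
\[
\delta(1-p-\delta)\le(1-p)\delta(1-\delta)\le\frac{(1-p)\delta}{1+\delta}\le\frac{(1-p)p}{1+\beta p}.
\]
Hence $(1-\beta)Q\le p(1+\beta)/(1+\beta p)$, which rearranges to
\begin{equation}\label{eq:two}
\frac pQ-\beta p\ge(1-p)\frac{1-\beta}{1+\beta}+p(1-2\beta).
\end{equation}
As $\alpha=1/2$, this implies \eqref{eq:Q}. So $W>0$, all four vectors are nonnegative, and (R3) holds.

For $j=0,1,2$, the vector $\lambda^j+v-|v|\one_j$ equals $(v_1,v_1)$, $(v_2,v_2)$ and $(v_1,v_1)$, respectively. Also $|\lambda^j|\le2|v|$. This proves (R1).

For (R2), put $D=v_1-v_2=W\delta$, and note that $1+\beta|v|=W$. The sum and the difference of the two coordinates of the right side of (R2) are
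\begin{align*}
p+\beta\big(p|v|-\delta D+(1-p)D\big)&=W\big(p+\beta\delta(1-p-\delta)\big)=(1-\beta)|v|,\\
\delta+\beta\big(\delta|v|-pD-(1-p)D\big)&=W\delta-\beta D=(1-\beta)D.
\end{align*}
These agree with the left side.

\paragraph{Case 2: $k\ge3$.} We use Lemma~\ref{lem:pad}. Note that $\phi_1\ge\dots\ge\phi_k$, and let
\[
m=\max\Big\{0,\ \phi_1-\sum_{i\ge3}\phi_i\Big\}.
\]
We first choose $\nu$ with $|\nu|=m$ so that \eqref{eq:pad} holds. That is, no coordinate of $\phi-\phi_j\one_j+\nu$ may exceed the sum of the others.

\emph{The choice for $k\ge4$.} Let $\nu=\frac m2(\one_{k-1}+\one_k)$. A coordinate $i\le k-2$ is at most $\phi_1$. The other coordinates contain all of $\nu$ and at least $k-2$ entries of $\phi$, so their sum is at least $m+\sum_{l\ge3}\phi_l\ge\phi_1$. A coordinate $i\ge k-1$ is at most $\phi_i+m/2$. The other coordinates contain the second half of $\nu$ and at least one of $\phi_1,\phi_2$, which is enough.

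\emph{The choice for $k=3$.} Let $h=(\phi_1+\phi_2)/2$ and $\nu=(0,h-\phi_2,h-\phi_3)$, so $|\nu|=\phi_1-\phi_3=m$. For $j=0,1,2,3$ the vectors in \eqref{eq:pad} are
\[
(\phi_1,h,h),\qquad(0,h,h),\qquad(\phi_1,h-\phi_2,h),\qquad(\phi_1,h,h-\phi_3).
\]
They lie in $\cC$ because $h\le\phi_1=2h-\phi_2\le2h-\phi_3$.

\emph{The speed limit.} It remains to prove \eqref{eq:Q}. We have $Q=|\phi|+\beta m=\sum_i\gamma_i\phi_i$. If $m=0$, then all $\gamma_i=1$, and \eqref{eq:Q} follows from Lemma~\ref{lem:end} because $\ell_0\le1-\beta$. Otherwise
\[
\gamma=(1+\beta,\ 1,\ 1-\beta,\dots,1-\beta).
\]
By Lemma~\ref{lem:end}(i), it suffices to show $G_\gamma(0)\ge\ell_0$ and $G_\gamma(1)\ge\ell_1$ for this $\gamma$. The first inequality holds because every $\gamma_i\le1+\beta$.

For the second, we may assume $\beta>0$ by continuity. With $u=1-\beta+\beta\zeta_i$, the AM--GM inequality gives
\[
\frac{\gamma_i\zeta_i}{u}-\zeta_i=\frac1\beta\Big(\gamma_i+1-\beta-u-\frac{\gamma_i(1-\beta)}u\Big)\le\frac{(\sqrt{\gamma_i}-\sqrt{1-\beta})^2}{\beta}.
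\]
The right side vanishes for $i\ge3$. Summing over $i$, we get for all $\beta\le5/9$
\[
\sum_i\frac{\gamma_i\zeta_i}{1-\beta+\beta\zeta_i}\le1+\frac{2\beta}{1+\sqrt{1-\beta^2}}+\frac{\beta}{(1+\sqrt{1-\beta})^2}\le1+\Big(\frac{10}9+\frac9{25}\Big)\beta\le1+\frac32\beta .
\]
Therefore
\begin{equation}\label{eq:G1}
G_\gamma(1)\ge\frac1{1+\frac32\beta}-\beta=\frac{\psi}{1+\frac32\beta},\qquad\text{where }\psi=1-\beta-\tfrac32\beta^2 .
\end{equation}
Since $\ell_1=K\ell_0$, it remains to show
\begin{equation}\label{eq:last}
K\cdot\frac{(1-\beta)(1+\frac32\beta)}{1+\beta}\le\psi .
\end{equation}

\textbf{Sub-case 2.a: $\beta\le1/3$.} From $K(\alpha)\le1$ and $K'\ge1$ we get $K\le1-\beta$. Then \eqref{eq:last} follows from
\[
(1+\beta)\psi-(1-\beta)^2(1+\tfrac32\beta)=\tfrac12\beta(1-3\beta)(1+2\beta)\ge0 .
\]

\textbf{Sub-case 2.b: $\beta\ge1/3$.} The fraction in \eqref{eq:last} has numerator at most $1$ and denominator at least $4/3$. Since $K'\le23/7$, we have $K\le\frac{23}7(\frac8{15}-\beta)$. So the left side of \eqref{eq:last} is at most $\frac{69}{28}(\frac8{15}-\beta)$. At $\beta=1/3$ this affine function equals $69/140$, while $\psi=1/2$. At $\beta=8/15$ it equals $0$, while $\psi=1/25$. Since $\psi$ is concave, \eqref{eq:last} follows.
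\end{proof}

\subsection{Proof of Proposition~\ref{prop:unc}}\label{app:unc}

\begin{proof}
Use the vectors from the proofs of Propositions~\ref{prop:mon} and~\ref{prop:non}. Only \eqref{eq:Q} depends on the clock, and at $p=1$ it reads $1/Q-\beta\ge\alpha-\beta$.

When $\nu=0$, Lemma~\ref{lem:end}(ii) gives $1/Q-\beta\ge1-\beta/\alpha\ge\alpha-\beta$. For non-monotone functions with $k=2$, the same bound is \eqref{eq:two}. In the remaining case $\beta\le\alpha\le6/11<5/9$, so \eqref{eq:G1} applies. It gives $1/Q\ge1/(1+\frac32\cdot\frac6{11})=\frac{11}{20}>\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:is}}\label{app:is}

\begin{proof}
Identify matchings with the solutions that they represent. Let $\mu_\sigma$ be the matching at time $\sigma$, and let $\bz_\sigma$ be $\mu_\sigma$ together with the available edges of $\mu^{\bo}$. For an edge $j$, let $m_j=f(\mu_\sigma+j)-f(\mu_\sigma)$ if $j$ is available, and $m_j=0$ otherwise. Then $m_j\ge0$. Put $y_j=\E m_j$. The definition of the process and orthant submodularity give
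\[
\frac d{d\sigma}\E f(\mu_\sigma)=\frac{\ip xy}{3\sigma},\qquad
\E[f(\bz_\sigma)-f(\mu_\sigma)]\le\ip{\chi^{\bo}}y .
\]

When an edge is accepted, $\bz_\sigma$ loses the set $J$ of available edges of $\mu^{\bo}$ that meet it, and then gains the accepted edge. The removal costs at most $\sum_{j\in J}m_j$ by orthant submodularity. The addition costs nothing by monotonicity. The edges that meet a given edge have total $x$-weight at most $2$. Hence
\[
\frac d{d\sigma}\E f(\bz_\sigma)\ge-\frac{2\ip{\chi^{\bo}}y}{3\sigma}.
\]

Let $\beta=\frac13-\sigma$ and $\Psi=\beta\,\E f(\bz_\sigma)+(1-\beta)\E f(\mu_\sigma)$. Since $3\sigma+2\beta=1-\beta$, the three estimates give
\[
\Psi'\ge\frac{1-\beta}{3\sigma}\ip{x-\chi^{\bo}}y .
\]
Integrating over $[\eps,1/3]$ gives \eqref{eq:lin} with $a=\frac13-\eps$ and $g_j=\int_\eps^{1/3}\frac{1-\beta}{3\sigma}y_j\,d\sigma$.

For the probe, let $I=\int_\eps^{1/3}\frac{1-\beta}{3\sigma}d\sigma\le\ln(1/\eps)$. Draw $\sigma$ with density $\frac{1-\beta}{3\sigma I}$ and run the process to time $\sigma$. If $j$ is not available, return $(\zero,0)$. Otherwise return $(\mu_\sigma+j,2I)$ or $(\mu_\sigma,-2I)$, each with probability $1/2$. This probe is feasible and satisfies $\E[\omega_jf(Y_j)]=g_j$.
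\end{proof}

\end{document}
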